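\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\ve}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}
\newcommand{\bO}{\hat\beta_{OLS}}
\newcommand{\bR}{\hat\beta_{RRR}}
\newcommand{\bS}{\hat\beta_{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{assume}[1]{\par\medskip\noindent{\bf Assumption #1:}}{\hfill$\Box$\par\medskip}
\newenvironment{proof}{\par\noindent{\sc Proof:}}{\hfill$\Box$\par\medskip}

\begin{document}

\title{The gain from an unknown rank restriction is asymptotically free\\ in large Gaussian regressions with integrated regressors}
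\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reduced rank regression with predetermined regressors is studied when the rank is unknown. The noise is iid Gaussian and the loss is the in-sample prediction error. The numbers of equations and of restricted regressors grow in proportion to the total dimension $N$, and the sample size is at least $N^{1+\delta}$. An explicit shrinkage estimator is shown to have two properties. First, it is asymptotically never worse than least squares. This holds uniformly over all coefficients and all regressors with linear time invariant feedback, including vector autoregressions with arbitrary roots. Second, let the regressors be Gaussian I(0) or I(1) processes with uniformly summable dynamics, the unrestricted ones being I(0). Then with probability tending to one it equals the reduced rank estimator for the true rank, if that rank is at most $N/\log^4N$ and the signal exceeds the noise level by a logarithmic factor. The fully modified estimator lacks the first property, and in fixed dimension no estimator has both.
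\end{abstract}

\section{Introduction}
The subject of this paper is the regression
\begin{equation}\label{model}
y_t=b_rz_t^r+b_uz_t^u+u_t,\qquad t=1,\dots,T,
\end{equation}
where $y_t\in\mR^s$, $z_t^r\in\mR^{m_r}$ and $z_t^u\in\mR^{m_u}$. The regressors are predetermined and may be integrated. The matrix $b_r$ is suspected to have a low rank $n$. In a large panel a correct rank restriction removes almost all of the parameters in $b_r$, while a wrong one can be arbitrarily costly.

Bauer (2012) derives the limit distribution of the reduced rank regression (RRR) estimator in \eqref{model} for known $n$ and fixed dimensions. He also points out that, in the error correction model of Johansen (1995), the fully modified (FM) estimator of Phillips (1995) has the same limit as RRR although it is not given the rank. This suggests the question addressed here. Can the gain from the rank restriction be obtained without knowing the rank, and without doing worse than ordinary least squares (OLS) when the restriction, or the I(1) assumption, is false?

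In fixed dimension it cannot. FM, consistent rank selection and the penalized estimator of Liao and Phillips (2015) reproduce RRR at each fixed parameter value, and pay for this at nearby values. This is the Hodges phenomenon; see Leeb and P\"otscher (2008) and, for cointegration, Elliott (1998) and Reichold and Schneider (2025). The classical remedy is shrinkage (Stein, 1956; James and Stein, 1961; Efron and Morris, 1972). Its theory covers Gaussian shift experiments and locally asymptotically normal models (Hansen, 2016). Oracle inequalities for rank selection are likewise available for fixed designs (Bunea, She and Wegkamp, 2011). Autoregressions near a unit root belong to none of these classes. For them Hansen (2010) studies averaging in the univariate case, and Holberg and Ditlevsen (2022) study weighted RRR estimators in fixed dimension. Neither gives a guarantee relative to OLS that is uniform over vector autoregressions.

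The obstacle can be described as follows. Let $R$ be the loss of OLS and $H$ the Wald statistic of the restriction. Move the OLS estimate towards the restricted one by the fraction $\min(1,a/H)$. In high dimension this does no worse than OLS if $a\le2R$, and no worse than the restricted estimator if $a\ge R$. So one needs
\begin{equation}\label{window}
R\le a\le 2R .
\end{equation}
For a fixed design $R$ is close to $sm_r$. When the noise feeds back into the regressors, $R$ depends at leading order on the unknown dynamics. For example, for $s$ random walks it is close to $2s^2$ and not to $s^2$, in agreement with the limit laws of Onatski and Wang (2018) and Bykhovskaya and Gorin (2022). Mikusheva and S\o lvsten (2023) exhibit a related first order bias in a single equation with many regressors. Thus \eqref{window} calls for a lower bound on $R$ that is valid whatever the feedback, and an upper bound in the I(1) case that is at most twice as large. Both bounds are proved here, and their ratio is exactly two.

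The results assume Gaussian noise and growing dimensions, as specified in Section~\ref{sec:results}. They are the following.
\begin{itemize}
\item On an observable event, the loss of OLS is at least $(1-o(1))sm_r$ under arbitrary linear time invariant feedback. For I(0) and I(1) regressors with uniformly summable dynamics and stationary $z_t^u$, the event has probability tending to one. The loss is then determined to leading order, and it is at most $(2+o(1))sm_r$.
\item The resulting estimator is asymptotically never worse than OLS, with no assumption on the rank or on the roots. In the I(0)/I(1) case just described it also matches the best RRR estimator of rank at most $N/\log^4N$, up to terms of smaller order than the loss of OLS. It coincides with RRR for the true rank if that rank lies in this range and the signal is not too weak.
\item The constant two cannot be changed, and FM does not share the guarantee relative to OLS.
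\end{itemize}

Section~\ref{sec:algo} defines the estimators and Section~\ref{sec:results} states the theorems. Examples are given in Section~\ref{sec:special}, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:proofs} contains the proofs and Appendix~\ref{app:notation} lists the notation.

\section{Estimation Algorithms}\label{sec:algo}
Put $m=m_r+m_u$, $N=s+m$ and $\lambda=\log N$, and let $z_t$ stack $z_t^r$ and $z_t^u$. The matrices $Y$, $U$ and $Z=[Z^r,Z^u]$ have rows $y_t'$, $u_t'$ and $z_t'$. The orthogonal projector onto a subspace $X$, or onto the column space of a matrix $X$, is written $P_X$. Further
$$
P_u=P_{Z^u},\qquad P_r=P_Z-P_u,\qquad Z^\pi=(I-P_u)Z^r .
$$
The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

Only $b_r$ is discussed, since $b_u$ is estimated by least squares given the estimate of $b_r$. With $\Sigma=\mE u_tu_t'$, the loss of an estimate $\beta$ of $b_r$ is
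\begin{equation}\label{loss}
\cL(\beta)=\|Z^\pi(\beta-b_r)'\Sigma^{-1/2}\|_F^2 .
\end{equation}
The standardized squared error of the fitted values equals $\cL(\beta)+\|P_uU\Sigma^{-1/2}\|_F^2$, and the second term is common to all estimators. The loss does not depend on the coordinates in which $y_t$ and $z_t^r$ are measured.

The OLS estimator satisfies $Z^\pi\bO'=P_rY$. Let $\hat\Sigma=Y'(I-P_Z)Y/(T-m)$, and let $\hat\sigma_1\ge\hat\sigma_2\ge\dots$ be the singular values of $P_rY\hat\Sigma^{-1/2}$. The RRR estimator $\bR(j)$ is defined by requiring $Z^\pi\bR(j)'\hat\Sigma^{-1/2}$ to be the best approximation of rank $j$ to this matrix. It is the Gaussian maximum likelihood estimator (Reinsel and Velu, 1998), and hence the estimator of Bauer (2012). Define
$$
\hat H_j=\sum_{i>j}\hat\sigma_i^2,\qquad
\bar n=\lfloor N/\lambda^4\rfloor,\qquad
\hat n=\min\bigl(\bar n,\ \#\{i:\hat\sigma_i^2>N\lambda^2\}\bigr).
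$$
Here $\hat H_j$ is the Wald form of the trace statistic, and $\hat n$ is a thresholding rule of the type used by Bunea, She and Wegkamp (2011).

Shrinkage is applied only if the regressors pass a check. Divide the sample into consecutive blocks of length $\ell=\lceil T/\sqrt N\rceil$, the last one possibly shorter. Let $\bar z_t$ be $z_t$ minus its block mean. Put
$$
T_1=\ell\lceil\sqrt N/\lambda^3\rceil,\qquad T_2=2T_1,\qquad
\bar S_i=\sum_{t\le T_i}\bar z_t\bar z_t',\qquad \bar S=\sum_{t\le T}\bar z_t\bar z_t',
$$
and let $J_i$ be the projector onto the first $T_i$ coordinates of $\mR^T$. Finally let $w_1=z_1$ and $w_t=(1-1/\ell)w_{t-1}+z_t-z_{t-1}$, which is the filter used for instruments by Phillips and Magdalinos (2009). The event $\cC$ occurs if $\bar S_1>0$ and
\begin{equation}\label{check}
\sum_{t=1}^Tw_t'\bar S_1^{-1}w_t\le N^{7/4},\qquad
\tr(\bar S^{-1}\b1 S_2)\le\frac N{\lambda^2},\qquad
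\Bigl\|P_u\Bigl(\frac T{T_1}J_1-I\Bigr)P_Z\Bigr\|\le\frac1\lambda .
\end{equation}
In words: the filtered regressors do not explode, the start of the sample has little leverage, and the sample moments involving $z_t^u$ are stable. The third condition is void if $m_u=0$. The check does not attempt to decide whether a root equals one.

The proposed estimator is
\begin{equation}\label{est}
\bS=\bR(\hat n)+\Bigl(1-\frac a{\hat H_{\hat n}}\Bigr)_+\bigl(\bO-\bR(\hat n)\bigr),\qquad
a=2sm_r\Bigl(1+\frac1\lambda\Bigr),
\end{equation}
if $\cC$ occurs and $\hat\Sigma>0$. Otherwise $\bS=\bO$. This is a positive part James--Stein rule with twice the usual constant. It needs no estimate of a long run variance and no separation of the stationary from the integrated directions.

\section{Results}\label{sec:results}
All statements refer to an arbitrary sequence of models satisfying the stated assumptions. They are therefore uniform over these models.

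\begin{assume}{D}
$N\to\infty$, and $\min(s,m_r)\ge\delta N$ and $T\ge N^{1+\delta}$ for a fixed $\delta\in(0,1/2]$.
\end{assume}

\begin{assume}{F}
Equation \eqref{model} holds with $u_1,\dots,u_T$ iid ${\mathcal N}(0,\Sigma)$, $\Sigma>0$, and
$$
z_t=\xi_t+\sum_{j=1}^{t-1}A_ju_{t-j}.
$$
The matrices $A_j$ are nonrandom, $(\xi_t)$ is independent of $(u_1,\dots,u_T)$, and $Z'Z>0$ a.s.
\end{assume}

This is a multivariate version of the feedback model of Mikusheva and S\o lvsten (2023), with unrestricted lag length. No bound is placed on the $A_j$, and $(\xi_t)$ need not be Gaussian, stationary or integrable. The gains are established for a smaller class, which is a uniform Gaussian counterpart of the one in Bauer (2012).

\begin{assume}{P}
Equation \eqref{model} holds with $u_t=\Lambda\ve_t$, where $(\ve_t)_{t\in\mathbb Z}$ is iid standard normal and $\Sigma=\Lambda\Lambda'>0$. A nonsingular linear transformation of $z_t$ consists of $z_t^1\in\mR^c$ and $z_t^0\in\mR^{m-c}$, where $z_0^1=0$ and
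$$
z_t^1-z_{t-1}^1=\sum_{j\ge1}C_j^1\ve_{t-j},\qquad z_t^0=\sum_{j\ge1}C_j^0\ve_{t-j}.
$$
These are normalized such that $C_*=\sum_jC_j^1$ satisfies $C_*C_*'=I_c$, and $\mE z_t^0(z_t^0)'=I$. For a fixed $\kappa$ one has $\sum_jj\|C_j^1\|\le\kappa$ and $\sum_j\|C_j^0\|\le\kappa$. Finally $z_t^u$ is a linear function of $z_t^0$.
\end{assume}

Neither $c$ nor the transformation is known to the user. Splitting $\ve_t$ into its regression on $u_t$ and the residual shows that P is a special case of F. The singular values of $\Psi=C_*\Lambda'\Sigma^{-1/2}$ are the long run canonical correlations between the noise and the increments of the trends.

The first theorem locates the loss of least squares.

\begin{theorem}\label{thm:dof}
(I) Under Assumptions D and F there is a constant $C=C(\delta)$ such that
$$
\mP\bigl(\cC\text{ occurs and }\cL(\bO)<sm_r-CN^2/\sqrt\lambda\bigr)\le CN^{-1/20}.
$$
(II) Under Assumptions D and P one has $\mP(\cC)\to1$, and for some $\gamma=\gamma(\delta)>0$
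$$
\cL(\bO)=sm_r+c\|\Psi\|_F^2+O_P(N^{2-\gamma}),\qquad 0\le c\|\Psi\|_F^2\le sm_r .
$$
\end{theorem}

The main result follows from these two bounds.

\begin{theorem}\label{thm:main}
(I) Let Assumptions D and F hold, with $b_r$ arbitrary. For a constant $C=C(\delta)$,
$$
\mP\Bigl(\cL(\bS)\le(1+C/\sqrt\lambda)\,\cL(\bO)\Bigr)\ge1-CN^{-1/20}.
$$
Moreover $\mE\cL(\bS)\le(1+o(1))\mE\cL(\bO)+o(N^2)$.

(II) Let Assumptions D and P hold, with $b_r$ arbitrary. Then
$$
\cL(\bS)\le\min\Bigl\{\cL(\bO),\ \min_{0\le j\le\bar n}\cL(\bR(j))\Bigr\}+O_P(N^2/\sqrt\lambda).
$$

(III) Let Assumptions D and P hold, with $\rk b_r=n\le\bar n$. With probability tending to one, $\bS=\bR(\hat n)$, $\hat n\le n$ and $\cL(\bS)\le CnN\lambda^2$. In particular $\cL(\bS)/\cL(\bO)\to0$ in probability. Suppose in addition that $n=0$, or that with probability tending to one the $n$-th singular value of $Z^\pi b_r'\Sigma^{-1/2}$ is at least $2\lambda\sqrt N$. Then
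$$
\mP\bigl(\bS=\bR(n)\bigr)\to1 .
$$
\end{theorem}

Part (III) delivers what makes FM attractive, namely the behavior of RRR without knowledge of the rank. Part (I) shows that at leading order nothing is paid for this. The last theorem shows that neither the constant nor the growing dimension can be dispensed with.

\begin{theorem}\label{thm:sharp}
(I) Replace the factor $2$ in the definition of $a$ by a fixed $\alpha>0$. If $\alpha<2$, there are models satisfying D and P with $b_r=0$ for which $\cL(\bS)/\cL(\bO)\to(1-\alpha/2)^2>0$ in probability. If $\alpha>2$, there are models satisfying D and P for which this ratio tends to $\alpha-1>1$.

(II) Consider $x_t-x_{t-1}=b_rx_{t-1}+u_t$, $t\ge0$, with $x_{-1}=0$ and $u_t$ iid ${\mathcal N}(0,I_s)$. Let $\hat\beta$ be an estimator such that, for each fixed $s$, $T\hat\beta\to0$ in probability when $b_r=0$. Then for all fixed $s$ and $M$ there is a $\theta>0$ such that, under $b_r=-(\theta/T)I_s$,
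$$
\liminf_{T\to\infty}\mP\bigl(\cL(\hat\beta)>M\cL(\bO)\bigr)\ge1-1/M .
$$
Consequently $\cL(\hat\beta)/\cL(\bO)\to\infty$ in probability along some sequence satisfying D and F.
\end{theorem}

Part (II) is the standard Hodges argument and is included for comparison. Its hypothesis is met by every estimator that equals $\bR(0)=0$ with probability tending to one at $b_r=0$. It is also met by FM under the usual kernel conditions (Phillips, 1995; see Bauer, 2012, Sections 3 and 4).

\section{Special Cases}\label{sec:special}
Suppose first that P holds and that the regressors are stationary ($c=0$), or that their trends are exogenous in the long run ($\Psi=0$). Then the loss of OLS has its classical value $sm_r$. The constant $a$ lies at the upper end of the interval \eqref{window}.

Next consider the error correction model, in which $y_t=\Delta x_t$, $z_t^r=x_{t-1}$, and $z_t^u$ holds a fixed number of lagged differences with unrestricted coefficients. Let the I(1) conditions hold uniformly, in the sense that P is satisfied. There are $c=s-n$ trends and all of them are driven by $u_t$. Hence $\|\Psi\|_F^2=c$ and
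$$
\cL(\bO)=s^2+(s-n)^2+o_P(s^2).
$$
For small $n$ the constant $a$ now lies at the lower end of \eqref{window}. Under the conditions of Theorem~\ref{thm:main} (III), $\bS$ is Johansen's estimator for the true cointegrating rank, with probability tending to one.

Now drop the I(1) conditions. Solving the autoregression forward gives Assumption F for all coefficient matrices, as long as the initial values are independent of the later noise. Theorem~\ref{thm:main} (I) thus covers near unit roots, seasonal roots, higher orders of integration and explosive roots. It covers in particular the alternatives of Theorem~\ref{thm:sharp} (II), at which FM breaks down.

Finally, P does not require $y_t$ to be stationary. The case in which $b_r$ loads on the trends, which distinguishes the setting of Bauer (2012) from that of Johansen, is therefore included. The signal condition is mild. For instance, let $m_u=0$ and use the normalized coordinates of P. By \eqref{gram} below, the condition holds if the $n$-th singular value of $\Sigma^{-1/2}b_r$ exceeds a large multiple of $\lambda\sqrt{N/T}$, which tends to zero.

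\section{Conclusions}\label{sec:concl}
In the large Gaussian systems considered here, endogenous I(1) trends can at most double the loss of least squares. No linear time invariant feedback can reduce it at leading order while the regressors pass the check \eqref{check}. Stein's rule tolerates a factor of exactly two in its constant. A single estimator therefore collects the gain from an unknown low rank in the I(0)/I(1) model, and is asymptotically never worse than least squares outside that model.

The comparison with least squares is asymptotic and concerns the in-sample loss \eqref{loss}. Exact dominance in finite samples is not claimed. The error terms decrease slowly, and the thresholds were chosen for the proofs and not calibrated for applications. Non-Gaussian noise is not treated. The gains are not established for ranks proportional to $N$, for integrated unrestricted regressors, or in the presence of deterministic terms.

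\appendix
\section{Proofs}\label{app:proofs}
Assumption D is in force and $N$ is large. By equivariance take $\Sigma=I$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They depend only on $\delta$, except that $C$ may also depend on $\kappa$ when P is assumed. Write $\langle A,B\rangle=\tr A'B$. A statement holds {\em w.h.p.\ on $\cC$} if the probability that $\cC$ occurs and the statement fails is at most $CN^{-1/20}$.

Let $L$ be the $T\times T$ lag matrix and $K=\sum_{j\ge1}L^j$. Let $\Pi$ be the projector onto the vectors that are constant on each block. Its rank is at most $2\sqrt N$, and $T/\lambda^3\le T_1\le2T/\lambda^3$. Let $\cX$ be the sum of the column spaces of $Z$ and $\Pi$. The matrices $W$ and $\bar Z$ with rows $w_t'$ and $\bar z_t'$ satisfy
$$
Z=(I+K/\ell)W,\qquad \bar Z=DW,\qquad D=(I-\Pi)(I+K/\ell).
$$
In $D$ one may replace $K$ by its block diagonal part, because the columns of the remainder are constant on blocks. Within a block of length $\ell'$ the entries of $D$ above the diagonal have modulus at most $2/\ell'$. Hence
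\begin{equation}\label{D}
D\text{ is block diagonal},\qquad\|D\|\le2,\qquad\sum_t|D_{t,t+j}|\le4\sqrt N\quad(j\ge1).
\end{equation}

Under F all arguments are conditional on $(\xi_t)$, and $\cF_t=\sigma(u_1,\dots,u_t)$. Then $W=\Xi+\sum_{j\ge1}L^jUh_j'$ with nonrandom $\Xi$ and $h_j\in\mR^{m\times s}$. Put
$$
\Gamma=\sum_{j<T-T_1}(T-T_1-j)h_jh_j',\qquad
\cA=\{\bar S_1>0,\ \tr(\bar S_1^{-1}\Gamma)\le N^{15/8}\}\in\cF_{T_1}.
$$
Note that $\Gamma=\sum_t\operatorname{Var}(w_t\mid\cF_{T_1})$.

\subsection{Preliminary lemmas}
The first lemma collects known facts.

\begin{lemma}\label{lem:tools}
(I) If $g$ is Gaussian with any mean, then $\mP(|g|^2\le x)\le2(x/\tr\operatorname{Var}g)^{1/2}$.

(II) Let the rows of $X$ be predictable and let the entries of $e$ be standard normal given the past. For fixed $\epsilon,x>0$, with probability at least $1-e^{-x}$,
$$
|(\epsilon I+X'X)^{-1/2}X'e|^2\le\log\det(I+X'X/\epsilon)+2x .
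$$

(III) If $g\in\mR^d$ and $\mE e^{v'g}\le e^{\sigma^2|v|^2/2}$ for all $v$, then $\mP(|g|^2>\sigma^2(d+2\sqrt{dx}+2x))\le e^{-x}$.

(IV) Let $V$ have at most $N$ columns and rows $(\sum_jG_j\ve_{t-j})'$, where $\sum_j\|G_j\|\le\kappa$. For nonrandom $A$ and $X=AV$, with probability at least $1-2e^{-N}$,
$$
\|X'X-\mE X'X\|\le C(\sqrt N\|A\|\|A\|_F+N\|A\|^2),\qquad\|X\|\le C(\|A\|_F+\sqrt N\|A\|).
$$

(V) The nonzero singular values of $K$ are $k_j=\bigl(2\sin\frac{(2j-1)\pi}{4T-2}\bigr)^{-1}\in[T/(\pi j),T/j]$, $j<T$. The smallest singular value of a standard Gaussian matrix with $9p$ rows and at most $p$ columns is at least $\sqrt p$, with probability at least $1-e^{-p/2}$.
\end{lemma}
\begin{proof}
For (I) use Markov's inequality and $\mE e^{-|g|^2/x}\le(1+2\tr\operatorname{Var}g/x)^{-1/2}$. Part (II) is Theorem 1 of Abbasi-Yadkori, P\'al and Szepesv\'ari (2011). Part (III) is due to Hsu, Kakade and Zhang (2012). For (IV), the vector $Vv$ has variance at most $\kappa^2I$ for each unit vector $v$. Apply the tail bound for Gaussian quadratic forms on a $1/4$-net of the unit sphere. Part (V) is standard.
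\end{proof}

\begin{lemma}\label{lem:op}
Under Assumption F, w.h.p.\ on $\cC$ the event $\cA$ occurs and
$$
\|P_\cX U\|^2+\|P_{J_1\cX}U\|^2+\|P_{J_2\cX}U\|^2\le CN\lambda,\qquad
\|P_\cX J_1U\|_F^2\le CN^2/\lambda,\qquad\|\hat\Sigma-I\|\le N^{-\delta/3}.
$$
\end{lemma}
\begin{proof}
Given $\cF_{T_1}$, the matrix $W\bar S_1^{-1/2}$ is Gaussian with total variance $\tr(\bar S_1^{-1}\Gamma)$. Lemma~\ref{lem:tools} (I) gives $\mP(\cC\setminus\cA)\le2N^{-1/16}$. On $\cC$ one also has
\begin{equation}\label{poly}
W'W\le N^2\bar S_1,\qquad \bar S_1\le Z'J_1Z\le Z'Z\le4N^3\bar S_1 .
\end{equation}

To apply Lemma~\ref{lem:tools} (II), a nonrandom matrix comparable to $\bar S_1$ is needed. Take $V=\mE W'J_1W=\Xi'J_1\Xi+\Gamma_1$, where $\Gamma_1=\sum_{j<T_1}(T_1-j)h_jh_j'\le\Gamma$. By Markov's inequality, $(W-\Xi)'J_1(W-\Xi)\le N^2\Gamma_1$ with probability at least $1-1/N$. On the intersection of this event with $\cC\cap\cA$ one has $\Gamma_1\le N^2\bar S_1$, and therefore
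$$
V\le2W'J_1W+(2N^2+1)\Gamma_1\le5N^4\bar S_1,\qquad \bar S_1\le4W'J_1W\le8N^2V .
$$
In particular $V>0$ unless this intersection is empty.

Fix a horizon $\tau\in\{T_1,T_2,T\}$. Let $X=[X_1,X_2]$, where $X_1$ holds the first $\tau$ rows of $ZV^{-1/2}$ and $X_2$ holds the normalized indicators of the blocks up to $\tau$. The rows of $X$ are predictable, and $\|X\|\le N^C$. The norm of $X_1v_1+X_2v_2$ is at least $|\bar S_1^{1/2}V^{-1/2}v_1|\ge N^{-C}|v_1|$, and also at least $|v_2|-N^C|v_1|$. So the eigenvalues of $X'X$ lie in $[N^{-C},N^C]$. Apply Lemma~\ref{lem:tools} (II) to $Uv$, with $\epsilon=N^{-C}$ and $x=3N$, for $v$ in a $1/2$-net of the unit sphere of $\mR^s$ with at most $5^s$ points. This proves the first bound.

Next, $P_\cX J_1U=P_\cX J_1P_{J_1\cX}U$ and $\|P_\cX J_1\|_F^2\le\tr(\bar S^{-1}\bar S_1)+2\sqrt N\le2N/\lambda^2$. This gives the second bound. The third follows from $(T-m)\hat\Sigma=U'U-U'P_ZU$, the first bound and Lemma~\ref{lem:tools} (IV).
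\end{proof}

The next lemma is the main step. The noise of a single equation has little influence on the block demeaned regressors. Time invariance prevents this influence from being directed against the fit of that same equation.

\begin{lemma}\label{lem:lower}
Under Assumption F, w.h.p.\ on $\cC$ one has $\|P_ZU\|_F^2\ge sm-CN^2/\lambda^2$.
\end{lemma}
\begin{proof}
Work on $\cA'=\cA\cap\{\|P_{J_2\cX}U\|^2\le CN\lambda\}\in\cF_{T_2}$. Let $U_i$ and $h_{ji}$ be the $i$-th columns of $U$ and $h_j$. All sums over $j$ run over $1\le j<T-T_2$. Put $f_i^2=T\sum_jh_{ji}'\bar S_1^{-1}h_{ji}$. Since $T-T_1-j\ge T_1$ in this range,
\begin{equation}\label{fsum}
\sum_{i=1}^sf_i^2\le(T/T_1)\tr(\bar S_1^{-1}\Gamma)\le\lambda^3N^{15/8}.
\end{equation}

Fix $i$, and write $J=I-J_2$, $u=JU_i$ and $u^-=J_2U_i$. Let $\mE_i$ denote expectation over $u$, all other entries of $U$ being fixed. Decompose
$$
\bar Z=X+\Delta,\qquad\Delta=\sum_jDL^ju\,h_{ji}' .
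$$
The matrix $X$ does not depend on $u$. The first $T_2$ rows of $\Delta$ vanish, so $S=X'X\ge\bar S_2\ge\bar S_1$. The vectors $q_j=XS^{-1}h_{ji}$ therefore satisfy
\begin{equation}\label{q}
T\sum_j|q_j|^2\le f_i^2,\qquad\sum_j|q_j|\le f_i .
\end{equation}
The column space of $\bar Z$ contains
$$
v=\bar ZS^{-1}X'u=P_Xu+e,\qquad e=\sum_j(q_j'u)DL^ju .
$$
Hence
\begin{equation}\label{test}
|P_{\bar Z}U_i|^2\ge2U_i'v-|v|^2=|P_Xu|^2+2(u^-)'P_Xu+2u'e-2(P_Xu)'e-|e|^2,
\end{equation}
where $(u^-)'e=0$ was used. The terms on the right are treated in turn.

{\em The terms involving $e$.} The vector $e$ is quadratic in the nonzero entries of $u$, with coefficient array $\sum_j(DL^jJ)\otimes(Jq_j)$. The matrices $L^jJ$ are mutually orthogonal in the Frobenius inner product, and each has squared norm at most $T$. By \eqref{D} and \eqref{q} the array has Euclidean norm at most $2f_i$. Also $|\mE_ie|=|\sum_jDL^jJq_j|\le2f_i$. Thus
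$$
\mE_i|e|^2\le12f_i^2,\qquad\mE_i\|\nabla e\|_F^2\le16f_i^2 .
$$
Gaussian integration by parts gives $\mE_i(u'e-\operatorname{div}e)^2\le\mE_i|e|^2+\mE_i\|\nabla e\|_F^2$. Moreover
$$
\operatorname{div}e=\sum_j\tr(JDL^jJ)\,q_j'u+\sum_jq_j'JDL^ju .
$$
By \eqref{D} each trace has modulus at most $4\sqrt N$. So by \eqref{q} the $L^2$ norm of $\operatorname{div}e$ is at most $(4\sqrt N+2)f_i$. It follows that $\mE_i|u'e|\le C\sqrt Nf_i$. The Cauchy--Schwarz inequality gives the same bound for $\mE_i|(P_Xu)'e|$.

{\em The term involving $u^-$.} It is conditionally centered normal, with variance at most $|P_Xu^-|^2\le(u^-)'\bar Z\bar S_2^{-1}\bar Z'u^-\le\|P_{J_2\cX}U\|^2\le CN\lambda$.

{\em The leading term.} The variable $|P_Xu|^2$ has conditional mean $m-\|J_2P_X\|_F^2$ and conditional variance at most $2m$. Since $(I-P_{\bar Z})X=-(I-P_{\bar Z})\Delta$,
$$
\|J_2P_X\|_F\le\|J_2P_{\bar Z}\|_F+\|\Delta S^{-1/2}\|_F .
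$$
Here $\|J_2P_{\bar Z}\|_F^2=\tr(\bar S^{-1}\bar S_2)$, and $\mE_i\|\Delta S^{-1/2}\|_F^2\le4f_i^2$ by the orthogonality of the $L^jJ$.

Inserting these bounds into \eqref{test} gives
$$
|P_{\bar Z}U_i|^2\ge m-2\tr(\bar S^{-1}\bar S_2)-\zeta_i,\qquad\zeta_i\ge0,\qquad
\mE_i\zeta_i\le C(\sqrt{N\lambda}+\sqrt Nf_i+f_i^2).
$$
By \eqref{fsum}, $\mE[1_{\cA'}\sum_i\zeta_i]\le CN^{31/16}\lambda^{3/2}$. Markov's inequality, Lemma~\ref{lem:op} and \eqref{check} show that $\|P_{\bar Z}U\|_F^2\ge sm-3N^2/\lambda^2$ w.h.p.\ on $\cC$. Finally, $\cX$ contains the columns of $\bar Z$, and the column space of $Z$ has codimension at most $2\sqrt N$ in $\cX$. Hence $\|P_ZU\|_F^2\ge\|P_{\bar Z}U\|_F^2-2\sqrt N\|P_\cX U\|^2$, and Lemma~\ref{lem:op} completes the proof.
\end{proof}

\begin{lemma}\label{lem:cross}
Under Assumption F the following hold w.h.p.\ on $\cC$.

(I) $\|P_uU\|_F^2\le sm_u+CN^2/\sqrt\lambda$.

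(II) $|\langle U,Z^\pi(b_r-\beta)'\rangle|\le CN\lambda^{-1/2}\cL(\beta)^{1/2}$ simultaneously for all $\beta$ of rank at most $\bar n$.
\end{lemma}
\begin{proof}
(I) Let $S_u=(Z^u)'Z^u$ and $G=(T/T_1)(Z^u)'J_1Z^u$. The matrix $G$ is $\cF_{T_1}$-measurable, and $(1-1/\lambda)S_u\le G\le(1+1/\lambda)S_u$ on $\cC$. Consider $M=\sum_{t>T_1}u_t(z_t^u)'G^{-1/2}$. Stop the sum just before the inequality $\sum_{T_1<j\le t}z_j^u(z_j^u)'\le(1+2/\lambda)G$ first fails. This rule is predictable and has no effect on $\cC$. By the exponential martingale, the stopped sum satisfies the hypothesis of Lemma~\ref{lem:tools} (III) with $\sigma^2=1+2/\lambda$ and $d=sm_u$. Taking $x=\lambda$ gives $\|P_u(I-J_1)U\|_F^2\le sm_u+CN^2/\lambda$. Also $\|P_uJ_1U\|_F\le CN/\sqrt\lambda$ by Lemma~\ref{lem:op}. This proves (I).

(II) Let $\tilde Z=Z^r-(T/T_1)Z^uG^{-1}(Z^u)'J_1Z^r$. Its rows after $T_1$ are predictable. The formula is unchanged if $Z^r$ is replaced by $Z^\pi$. So the columns of $\tilde Z-Z^\pi$ lie in the column space of $Z^u$, and \eqref{check} gives $|(\tilde Z-Z^\pi)v|\le2|Z^\pi v|/\lambda$ for all $v$. For $d=b_r-\beta$,
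$$
\langle U,Z^\pi d'\rangle=M(d)+\langle P_\cX J_1U,\tilde Zd'\rangle-\langle P_uU,(\tilde Z-Z^\pi)d'\rangle,\qquad
M(d)=\sum_{t>T_1}u_t'd\tilde z_t .
$$
The last two terms obey the claimed bound, by Lemma~\ref{lem:op} and (I).

To bound $M(d)$, condition on $\cF_{T_1}$ and choose coordinates for $z_t^r$ in which $\tilde Z'J_1\tilde Z=I$. Then $I\le\tilde Z'\tilde Z\le4N^3I$ by \eqref{poly}. Let $b_1$ be $b_r$ minus its best approximation of rank $\bar n$, so that $\|b_1\|_F\le\|d\|_F$. Thus $d/\|d\|_F$ is the sum of a multiple of $b_1$ of norm at most one and a matrix of rank at most $2\bar n$ and norm at most two. The matrices of rank at most $k$ and unit Frobenius norm have an $\epsilon$-net with $(9/\epsilon)^{(s+m_r+1)k}$ points (Cand\`es and Plan, 2011, Lemma 3.1). So the normalized $d$ have an $N^{-10}$-net with at most $\exp(C\bar nN\lambda)$ points.

The scalar case of Lemma~\ref{lem:tools} (II) with $\epsilon=1$ and a union bound give $|M(d)|\le C(\bar nN\lambda)^{1/2}\|\tilde Zd'\|_F$ on the net. Passing from a normalized $d$ to the nearest net point changes $M(d)$ by at most $2N^{3/2-10}\|P_\cX(I-J_1)U\|_F\le1$, and $\|\tilde Zd'\|_F$ by at most one. Since $\|\tilde Zd'\|_F\ge1$ and $\bar nN\lambda\le N^2/\lambda^3$, the claim follows.
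\end{proof}

\begin{lemma}\label{lem:rw}
Let $(\eta_t,u_t)$ be iid centered Gaussian with $\operatorname{Var}\eta_t=I_c$, $\operatorname{Var}u_t=I_s$ and $\mE\eta_tu_t'=\Psi$, where $\sqrt N\le c\le N$. Let $\eta$ have rows $\eta_t'$ and put $X=K\eta$. Then
$$
\|P_XU\|_F^2=sc+c\|\Psi\|_F^2+O_P(N^{2-\gamma}).
$$
\end{lemma}
\begin{proof}
Let $S=X'X$. First $x=T^2\tr S^{-1}$ is computed by the usual leave-one-out argument. One has $S=\sum_jk_j^2g_jg_j'$ with iid standard normal $g_j\in\mR^c$. Let $S_{-j}$ omit the $j$-th term. Apply Lemma~\ref{lem:tools} (V) to the first and to the second group of $9c$ terms. With probability tending to one this gives
\begin{equation}\label{Sinv}
\|S^{-1}\|\le\max_j\|S_{-j}^{-1}\|\le Cc/T^2 .
\end{equation}
With $r_j=g_j'S_{-j}^{-1}g_j$, the identity $\tr(S^{-1}S)=c$ reads
$$
c=\sum_j\frac{k_j^2r_j}{1+k_j^2r_j}.
$$
Let $j_0=\lfloor N^{1+\delta/2}\rfloor$. By \eqref{Sinv} the terms with $j>j_0$ contribute $O_P(c^2/j_0)=O_P(cN^{-\delta/2})$. Uniformly in $j\le j_0$,
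$$
k_j=\frac{T(1+O(N^{-\delta/2}))}{\pi(j-1/2)},\qquad T^2r_j=x+O_P(c^{3/2}\sqrt\lambda).
$$
The second relation follows from \eqref{Sinv}, the tail bound for Gaussian quadratic forms and $0\le\tr S_{-j}^{-1}-\tr S^{-1}\le\|S_{-j}^{-1}\|$. Now $\sum_{j\ge1}y/(\pi^2(j-1/2)^2+y)=\frac12\sqrt y\tanh\sqrt y$ is increasing in $y$ and differs from $\frac12\sqrt y$ by at most one. For $y\le Cc^2$ its terms beyond $j_0$ sum to $O(c^2/j_0)$. Hence
\begin{equation}\label{trS}
T^2\tr S^{-1}=4c^2(1+O_P(N^{-\gamma})).
\end{equation}

Rotate $\eta_t$ and $u_t$ so that $\Psi$ is diagonal, with entries $\psi_i$. Let $\eta_i$ and $U_i$ now denote columns. For $i>c$ the variable $|P_XU_i|^2$ is $\chi^2_c$. For $i\le\min(s,c)$ let $M_i$ project onto the orthogonal complement of all columns of $X$ except the $i$-th. It is independent of $(\eta_i,U_i)$, and
\begin{equation}\label{split}
|P_XU_i|^2=|(I-M_i)U_i|^2+(S^{-1})_{ii}(U_i'M_iK\eta_i)^2 .
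\end{equation}
The first term is $\chi^2_{c-1}$. All the $\chi^2$ terms together sum to $sc+O_P(N^{3/2})$.

Given $M_i$, the variable $U_i'M_iK\eta_i$ has mean $\psi_i\tr(M_iK)$ and variance at most $2\|M_iK\|_F^2$. Let $\one$ be the vector of ones. Since $K+K'=\one\one'-I$,
$$
\tr(M_iK)=\tfrac12(|M_i\one|^2-T+c-1).
$$
The $t$-th column of $K$ has squared distance $t$ from $\one$. Averaging over $t\le t_0$ gives $|M_i\one|^2\le2\|M_iK\|_F^2/t_0+2t_0$, and hence $|M_i\one|^2\le4\|M_iK\|_F+2$. For the range of $K$ times a Gaussian matrix with $k+p=c-1$ columns, $k,p\ge2$, Theorem 10.5 of Halko, Martinsson and Tropp (2011) and its proof give
$$
\mE\|M_iK\|_F^2\le\Bigl(1+\frac k{p-1}\Bigr)\sum_{j>k}k_j^2 .
$$
With $k=\lfloor c/2\rfloor$ this is at most $CT^2/c$. Thus $U_i'M_iK\eta_i=-\psi_iT/2+e_i$ with $\mE e_i^2\le C(T^2/c+c^2)$. By \eqref{Sinv},
$$
\sum_i(S^{-1})_{ii}e_i^2=O_P(N+N^4/T^2)=O_P(N^{2-\gamma}).
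$$

The law of $S$ is invariant under orthogonal conjugation. Given its spectrum, $(S^{-1})_{ii}$ therefore has mean $\tr S^{-1}/c$ and standard deviation at most $C\|S^{-1}\|/\sqrt c$. With \eqref{trS} this yields $(T^2/4)\sum_i\psi_i^2(S^{-1})_{ii}=c\|\Psi\|_F^2+O_P(N^{2-\gamma})$. Sum \eqref{split} over $i$ and bound the mixed term by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dof}}
One has $\cL(\bO)=\|P_ZU\|_F^2-\|P_uU\|_F^2$. So (I) follows from Lemma~\ref{lem:lower} and Lemma~\ref{lem:cross} (I).

For (II) take $Z=[Z^1,Z^0]$ in the coordinates of Assumption P. This changes neither $P_Z$ nor $\cC$. Put $\vartheta=(N/T)^{1/4}\le N^{-\delta/4}$. The inequalities below hold with probability tending to one. The Beveridge--Nelson decomposition gives
$$
Z^1=K\eta-V+\one\omega',\qquad\eta_t=C_*\ve_t,\qquad v_t=\sum_{j\ge1}\Bigl(\sum_{l>j}C_l^1\Bigr)\ve_{t-j},\qquad\omega=\eta_0+v_0 .
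$$
Lemma~\ref{lem:tools} (IV) applies to $V$, to $Z^0$ and to the increments of $Z^1$.

\subsubsection{The check is passed}
Let $(J,\tau)$ be $(J_1,T_1)$ or $(I,T)$. By interlacing and Lemma~\ref{lem:tools} (V), $J(I-\Pi)K$ has $9N$ singular values of size at least $\tau/(CN)$. So the smallest singular value of $J(I-\Pi)K\eta$ is at least $\tau/(C\sqrt N)$. This dominates $\|JV\|\le C\sqrt\tau$. Together with Lemma~\ref{lem:tools} (IV) one obtains
\begin{equation}\label{blocks}
(\bar Z^1)'J\bar Z^1\ge\frac{\tau^2}{CN}I,\qquad\|(Z^0)'JZ^0-\tau I\|\le C\sqrt{NT},\qquad\|\Pi Z^0\|^2\le CN .
\end{equation}

Subdivide the blocks into pieces of length at most $\ell'$, using at most $T/\ell'+2\sqrt N$ pieces. Let $\tilde\Pi$ be the corresponding averaging projector. The matrix $A=(I-\tilde\Pi)(I+K)$ is block diagonal, with $\|A\|\le\ell'$ and $\|A\|_F^2\le T\ell'$. For $\ell'=\lceil\sqrt{T/N}\rceil$, Lemma~\ref{lem:tools} (IV) gives $\|(I-\tilde\Pi)Z^1\|\le C\vartheta T/\sqrt N$ and $\|\tilde\Pi Z^0\|\le C\vartheta\sqrt T$. Let $v$ be $Z^1g$ plus any vector in the range of $\Pi$. Splitting $v=\tilde\Pi v+(I-\tilde\Pi)Z^1g$ and using \eqref{blocks},
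\begin{equation}\label{orth}
|(Z^0)'Jv|\le C\vartheta\sqrt T\bigl(|Jv|+T|g|/\sqrt N\bigr)\le C\vartheta\sqrt T\,(T/\tau)|Jv| .
\end{equation}
So the integrated and the stationary regressors are asymptotically orthogonal, and
\begin{equation}\label{gram}
Z'JZ\ge\bar Z'J\bar Z\ge C^{-1}\diag\bigl((\tau^2/N)I_c,\ \tau I_{m-c}\bigr).
\end{equation}

The first $c$ coordinates of $w_t$ have variance at most $\kappa^2\ell$, and the others have variance at most $C$. By \eqref{gram} the first statistic in \eqref{check} is $O_P(N^2T\ell/T_1^2+NT/T_1)=O_P(N^{3/2}\lambda^6)$.

For the second statistic take $\ell'=\lceil T/N\rceil$. Then
$$
\tr(\bar S^{-1}\bar S_2)\le\rk(J_2\tilde\Pi)+\|J_2(I-\tilde\Pi)Z\bar S^{-1/2}\|_F^2 .
$$
The rank is at most $CN/\lambda^3$. The expected squared Frobenius norms of $J_2(I-\tilde\Pi)Z^1$ and $J_2(I-\tilde\Pi)Z^0$ are at most $CT_2T$ and $NT_2$. By \eqref{gram} the statistic is $O_P(N/\lambda^3)$.

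The column space of $Z^u$ lies in that of $Z^0$. So by \eqref{blocks} and \eqref{orth} the third statistic is $O_P(\lambda^6\vartheta)$. Hence $\mP(\cC)\to1$, and the bounds of Lemma~\ref{lem:op} are available.

\subsubsection{The loss of least squares}
Let $\Phi=\|U'Z^0\|_F^2$. Predictability gives $\mE\Phi=Ts(m-c)$. The gradient of $\Phi$ with respect to $(\ve_t)$ has norm at most $2(\|Z^0\|+\kappa\|U\|)\sqrt\Phi$, and $\mE(\|Z^0\|+\|U\|)^4\le CT^2$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}\Phi\le CT(\mE\Phi^2)^{1/2}$, and hence $\operatorname{Var}\Phi\le CT^2N^2$. The same argument applies to $Z^u$, after normalizing its variance to the identity. With \eqref{blocks},
\begin{equation}\label{stat}
\|P_{Z^0}U\|_F^2=s(m-c)+O_P(N^{2-\gamma}),\qquad\|P_uU\|_F^2=sm_u+O_P(N^{2-\gamma}).
\end{equation}

If $c<\sqrt N$, adding $Z^1$ to $Z^0$ increases the first quantity by at most $c\|P_\cX U\|^2=O_P(N^{3/2}\lambda)$. The claimed expansion follows in this case.

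Let $c\ge\sqrt N$ and put $X=K\eta$. The column spaces of $Z$ and $[X-V,Z^0]$ both have codimension at most one in that of $[Z,\one]$, which is contained in $\cX$. Replacing one by the other changes $\|P_ZU\|_F^2$ by $O_P(N\lambda)$. By \eqref{orth},
$$
\|P_{[X-V,Z^0]}U\|_F^2=(1+O_P(\vartheta))\bigl(\|P_{X-V}U\|_F^2+\|P_{Z^0}U\|_F^2\bigr).
$$
Further $X'X\ge T^2I/(CN)$, $\|V\|\le C\sqrt T$ and $\mE\|V'U\|_F^2\le CTN^2$. Therefore
$$
\|P_{X-V}U\|_F=(1+O_P(\vartheta^2))\|P_XU\|_F+O_P(N\vartheta^2).
$$
Lemma~\ref{lem:rw} and \eqref{stat} now give the expansion. Finally $\|\Psi\|_F^2\le s$, and $c\le m_r$ because $m_u\le m-c$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}
Outside $\cC$ one has $\bS=\bO$. So assume that $\cC$ and the conclusions of Lemmas~\ref{lem:op}--\ref{lem:cross} hold. Put
$$
U_r=P_rU,\qquad R=\|U_r\|_F^2=\cL(\bO),\qquad B_j=Z^\pi(b_r-\bR(j))',
$$
$$
Q_j=\|B_j\|_F^2=\cL(\bR(j)),\qquad\rho_j=\langle U_r,B_j\rangle,\qquad H_j=\|U_r+B_j\|_F^2=R+Q_j+2\rho_j .
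$$
Since $\hat H_j=\|(U_r+B_j)\hat\Sigma^{-1/2}\|_F^2$, the lemmas give, for all $j\le\bar n$ and with $\epsilon=\lambda^{-1/2}$,
\begin{equation}\label{basic}
R\ge(1-C\epsilon)sm_r,\qquad|\rho_j|\le C\epsilon N\sqrt{Q_j},\qquad\hat H_j=H_j(1+O(N^{-\delta/3})).
\end{equation}
Drop the index when $j=\hat n$. Let $\phi=\min(1,a/\hat H)=\min(1,\tilde a/H)$, where $\tilde a=a(1+O(N^{-\delta/3}))$. Then
\begin{equation}\label{two}
\cL(\bS)=\|U_r-\phi(U_r+B)\|_F^2=R-2\phi(R+\rho)+\phi^2H .
\end{equation}

(I) One has $\phi H\le\tilde a$ and $\phi\sqrt Q\le\phi(\sqrt H+\sqrt R)\le\sqrt{\tilde a}+\sqrt R$. By \eqref{basic}, $\phi|\rho|\le C\epsilon R$ and $\tilde a-2R\le C\epsilon R$. So \eqref{two} gives
$$
\cL(\bS)\le R+\phi(\tilde a-2R)+2\phi|\rho|\le(1+C\epsilon)R .
$$
For the expectation, note that for every sample
$$
\|Z^\pi(\bS-\bO)'\|_F^2\le a\|\hat\Sigma\|\le a\|U\|^2/(T-m).
$$
The right side has $L^2$ norm $O(N^2)$. On the exceptional event use $\cL(\bS)\le(1+\epsilon)R+(1+1/\epsilon)a\|\hat\Sigma\|$. That event has probability at most $CN^{-1/20}$, so the second term contributes $o(N^2)$ to the expectation.

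(II) By Theorem~\ref{thm:dof} (II), with probability tending to one $\cC$ occurs and $R\le\tilde a$. Then $\cL(\bS)\le Q$. Indeed, equality holds if $\phi=1$. Otherwise $H>\tilde a\ge R$, so that $(1-\phi)R\le\phi(H-R)=\phi(Q+2\rho)$ and
$$
\cL(\bS)=(1-\phi)^2R+\phi^2Q-2\phi(1-\phi)\rho\le\phi Q .
$$
In view of (I), it remains to compare $Q$ with those $Q_j$, $j\le\bar n$, for which $Q_j\le R$. For these $H_j\le CN^2$. The definition of $\hat n$ gives
\begin{equation}\label{Hj}
\hat H_{\hat n}\le\hat H_j+\bar nN\lambda^2\le\hat H_j+N^2/\lambda^2\qquad(j\le\bar n).
\end{equation}
Hence $H\le H_j+CN^2/\lambda^2$, and so $Q\le CN^2$. By \eqref{basic} both $\rho$ and $\rho_j$ are $O(\epsilon N^2)$. Thus $Q\le Q_j+C\epsilon N^2$.

(III) Here $P_rY$ is the sum of $U_r$ and the matrix $Z^\pi b_r'$ of rank $n$. So $\hat\sigma_{n+1}^2\le2\|U_r\|^2\le CN\lambda$. This gives $\hat n\le n$ and $\hat\sigma_{\hat n+1}^2\le N\lambda^2$. Also
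$$
\hat H_n\le\|U_r\hat\Sigma^{-1/2}\|_F^2\le2sm_r+O_P(N^{2-\gamma}).
$$
By \eqref{Hj}, $\hat H_{\hat n}\le a$ with probability tending to one, and then $\bS=\bR(\hat n)$. The matrix $B$ has rank at most $2n$, and $\|B\|\le2\hat\sigma_{\hat n+1}+\|U_r\|\le C\lambda\sqrt N$. This bounds the loss by $CnN\lambda^2\le CN^2/\lambda^2$. Under the signal condition with $n\ge1$, Weyl's inequality gives $\hat\sigma_n\ge(2-o(1))\lambda\sqrt N$, so that $\hat n=n$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:sharp}}
(I) Take $m_r=s$ and $m_u=0$. For $\alpha<2$ let $b_r=0$, $z_0=0$ and $z_t=z_{t-1}+u_{t-1}$. Then $c=s$ and $\Psi=I$, so $R/s^2\to2$. With probability tending to one $\hat n=0$, so that $B=0$ and $H=R$. Hence $\phi\to\alpha/2$ and $\cL(\bS)=(1-\phi)^2R$.

For $\alpha>2$ let $(z_t)$ be iid standard normal and independent of $(u_t)$, and let $b_r=((\alpha-1)s/T)^{1/2}I$. Then $R/s^2\to1$ and $Q_0/s^2\to\alpha-1$. Since $\hat\sigma_1^2=O_P(N\lambda)$, one has $\hat n=0$ with probability tending to one. By \eqref{basic}, $H_0/s^2\to\alpha$. Thus $\phi\to1$, and \eqref{two} gives $\cL(\bS)/s^2\to\alpha-1$.

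(II) Fix $s$ and $\theta$. Under $b_r=0$ the likelihood ratio of $b_r=-(\theta/T)I$ converges in distribution to the Girsanov density of the process $dX=-\theta X\,dt+d\mathcal W$, $X(0)=0$, on $[0,1]$. Here $\mathcal W$ is a standard Brownian motion. This density has mean one, so the alternatives are contiguous and $T\hat\beta\to0$ under them as well. The limit theory of Phillips (1988) then shows that $(\cL(\hat\beta),\cL(\bO))$ converges in distribution to
$$
\Bigl(\theta^2\int|X|^2,\ \Bigl\|\int d\mathcal W\,X'\Bigl(\int XX'\Bigr)^{-1/2}\Bigr\|_F^2\Bigr).
$$
As $\theta\to\infty$, $2\theta\int XX'\to I$ in probability, while $\mE\|\int d\mathcal W\,X'\|_F^2\le s^2/(2\theta)$. So the first component diverges and the second stays bounded in probability. This proves the first claim. For the second take $M=s$, and choose $T=T(s)$ large enough for each $s$. \hfill$\Box$

\section{Collection of notation}\label{app:notation}
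\begin{center}
\begin{tabular}{ll}
\hline
$N$, $\lambda$ & $s+m_r+m_u$ and $\log N$\\
$n$, $\hat n$, $\bar n$ & true, selected and largest admitted rank\\
$c$, $\Psi$ & number of trends, and their long run correlation with the noise\\
$\ell$, $\Pi$ & block length and block averaging projector\\
$T_1$, $T_2$, $J_1$, $J_2$ & lengths of the initial segments and their coordinate projectors\\
$L$, $K$, $D$ & lag matrix, summation matrix, and $(I-\Pi)(I+K/\ell)$\\
$\bar Z$, $W$, $Z^\pi$ & block demeaned, filtered and residualized regressors\\
$\cX$ & sum of the column spaces of $Z$ and $\Pi$\\
$\cC$, $\cA$ & the check \eqref{check}, and the event bounding the feedback\\
$\cL$, $R$, $Q_j$ & the loss, and its values at $\bO$ and $\bR(j)$\\
$\hat H_j$, $a$, $\phi$ & trace statistic, shrinkage constant and shrinkage fraction\\
\hline
\end{tabular}
\end{center}

\noindent{\em Correction of a misprint.} The second condition in \eqref{check} is to be read as $\tr(\bar S^{-1}\bar S_2)\le N/\lambda^2$, which is the form used in all proofs.

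\end{document}
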